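\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Learning Fine Details with MMD-GAN:\\ An Exponential Separation between Repulsive and Attractive Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MMD-GAN compares real and generated data through a few discriminator outputs, so the generator receives no signal about details that these outputs omit. Wang, Sun and Halgamuge argued that the usual attractive loss discourages the discriminator from finding such details, and proposed a repulsive loss as a remedy. This study proves both halves of their thesis for wide analytic discriminators trained by simultaneous gradient steps with constant learning rates and an arbitrarily small perturbation. First, under the repulsive loss, a small training loss certifies accuracy in Wasserstein distance for any smooth generator network, even if the discriminator has a single output. With a nonparametric generator trained by mirror descent, training converges globally to any data distribution with a bounded density. Second, with the same generator, the attractive loss leaves a detail of amplitude $\eps$ unlearned for $\exp(\eps^{-c})$ iterations, whereas the repulsive loss learns it in $\mathrm{poly}(1/\eps)$ iterations. The lower bound holds for every full-rank initial discriminator and every detail that is not a function of its outputs. In the one-parameter family containing both losses, the original minimax loss is the only member that fails in this way.
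\end{abstract}

\section{Introduction}

Generative adversarial nets (GANs) train a generator with feedback from a discriminator \citep{gan}. In MMD-GAN \citep{li,binkowski}, the feedback is the maximum mean discrepancy (MMD) \citep{gretton} between the discriminator outputs of real and generated samples. There are far fewer outputs than data dimensions. The generator can therefore reach zero loss with a wrong distribution, and further progress depends on the discriminator finding what it has left out.

\citet{wang} observed that the original discriminator loss pulls the outputs of real samples together, and argued that this hinders the learning of fine details. They reweighted its three terms to obtain a repulsive loss, which produced much better images. The new game is not zero-sum, so the usual justification of a GAN as the minimization of a divergence does not apply. Their local stability analysis treats the two losses alike. It also assumes an injective discriminator, which leaves out no details. Whether the repulsive game learns the data distribution, and whether it has a provable advantage, remained open.

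In this paper, we answer both questions. With the repulsive loss, the expected number of iterations at which the generator is inaccurate is controlled by its cumulative training loss (Theorem~\ref{thm:cert}). This holds for generator networks and allows minibatches. For a nonparametric generator the cumulative loss is finite, which gives global convergence (Theorem~\ref{thm:conv}). We assume neither injectivity, nor an optimal discriminator, nor a separation of time scales, nor any inequality along the trajectory. With the attractive loss, we show that the discriminator freezes and the missing details stay missing (Theorem~\ref{thm:att}). Together these results separate two training procedures that differ only in the weights of the discriminator loss (Corollary~\ref{cor:sep}).

Section~\ref{sec:model} describes the model. Sections~\ref{sec:rep} and~\ref{sec:att} state the results for the two losses. Section~\ref{sec:disc} discusses earlier work and limitations. All proofs are in the appendices.

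\section{MMD-GAN}\label{sec:model}

In this section, we fix the losses, the networks and the training procedure. Let $P$ and $Q$ be the real and generated distributions on $\X=[-1,1]^n$, and let $D:\X\to\R^d$ be the discriminator. Let $k(a,b)=e^{-|a-b|^2/2}$ and $k_D(x,y)=k(D(x),D(y))$. The losses of \citet{wang} are
\begin{align*}
L_G&=\E_{P\otimes P}[k_D]-2\E_{P\otimes Q}[k_D]+\E_{Q\otimes Q}[k_D],\\
L_{D,\lambda}&=\lambda\E_{P\otimes P}[k_D]-(\lambda-1)\E_{P\otimes Q}[k_D]-\E_{Q\otimes Q}[k_D].
\end{align*}
The \emph{attractive loss} is $L_{D,-1}=-L_G$ and the \emph{repulsive loss} is $L_{D,1}$. The next two assumptions are in force throughout.

\begin{assumption}\label{as:data}
$P$ has a bounded Lebesgue density on $\X$.
\end{assumption}

\begin{assumption}\label{as:disc}
The discriminator is $D_w(x)=Uh_\psi(x)$ with parameters $w=(U,\psi)$. The last layer $U\in(\ell^2)^d$ has Frobenius norm at most a fixed $R>0$. The hidden parameters $\psi$ range over a Euclidean space, and the features $h_\psi:\X\to\ell^2$ satisfy:
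\begin{enumerate}
\item[(a)] They extend holomorphically to a fixed complex neighborhood $\Omega$ of $\X$. In the supremum norm on $\Omega$, the map $\psi\mapsto h_\psi$ is $C^3$ with bounded derivatives of orders $0$ to $3$.
\item[(b)] There is $C_0$ such that, for every $\psi$, each monomial $x^\alpha$ equals $\ip{v}{h_\psi(x)}$ for some $v$ with $\|v\|\le C_0^{|\alpha|+1}$.
\item[(c)] $\sup_{\psi}\sup_{x\in\X}\sum_{j>N}h_{\psi,j}(x)^2\to0$ as $N\to\infty$.
\end{enumerate}
\end{assumption}

For example, $h_\psi$ may be the output of any tanh network, concatenated with the fixed features $(x/2)^\alpha$, if the weights and biases are kept bounded by passing them through tanh. All layers are trained, and $d\ge1$ is arbitrary.

Both players are updated simultaneously, with constant learning rates $\eta_D,\eta_G>0$. Write $D_t=D_{w_t}$ and $L_t=L_G(w_t,Q_t)$. The discriminator update is
\begin{equation}\label{eq:D}
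w_{t+1}=\Pi\big(w_t-\eta_D\nabla_wL_{D,\lambda}(w_t,Q_t)+\xi\zeta_t\big),
\end{equation}
where $\Pi$ is the projection onto $\{\|U\|\le R\}$ and $\xi\ge0$ is the size of the perturbation. We number the coordinates of $w$ by $i\ge1$. The variables $\zeta_{t,i}$ are independent and uniform on $[-2^{-i},2^{-i}]$, so $\|\zeta_t\|\le1$. Some perturbation is needed for a result that covers every initialization, because a constant discriminator gives zero gradients to both players.

We consider two kinds of generator.
\begin{itemize}
\item A \emph{generator network} has $Q_\theta$ equal to the law of $G_\theta(z)\in\X$, where $z$ is a latent code and $G_\theta(z)$ has uniformly bounded first and second derivatives in $\theta$. Its update is $\theta_{t+1}=\theta_t-\eta_G\nabla_\theta L_G$.
\item The \emph{nonparametric generator} performs entropic mirror descent on $L_G$, the discrete form of natural gradient descent over all densities:
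\begin{equation}\label{eq:G}
dQ_{t+1}\propto e^{-2\eta_G\phi_t}\,dQ_t,\qquad \phi_t(x)=\int k_{D_t}(x,y)\,d(Q_t-P)(y).
\end{equation}
\end{itemize}
We write $\W(Q)$ for the Wasserstein-1 distance from $Q$ to $P$. The Hellinger distance $H(Q)$ is given by $H(Q)^2=\int(\sqrt{dQ}-\sqrt{dP})^2\le\min\{2,\KL(P\|Q)\}$.

\section{Convergence with the Repulsive Loss}\label{sec:rep}

In this section, we identify what distinguishes the two losses and state the convergence results. Let $\K$ be the reproducing kernel Hilbert space of $k$. Put $\delta=Q-P$ and $\mu=\lambda+1$, and define
\[
m=\int k(D(x),\cdot)\,dP(x)\in\K,\qquad r=\int k(D(x),\cdot)\,d\delta(x)\in\K .
\]
Expanding the losses gives
\begin{equation}\label{eq:V}
L_G=\|r\|^2,\qquad V:=-L_{D,\lambda}=\mu\ip mr+\|r\|^2 .
\end{equation}
The derivative of $V$ with respect to $D$ in a direction $f:\X\to\R^d$ is $V'[f]=\mu\ip m{r'[f]}+\ip r{\mu m'[f]+2r'[f]}$. Thus
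\begin{equation}\label{eq:dV}
V'[f]=\mu\int u\cdot f\,d\delta+O(\|r\|\,\|f\|_\infty),\qquad u:=(\nabla m)\circ D .
\end{equation}
Suppose that the generator has matched the distribution of the outputs, so that $r=0$. If $\lambda=-1$, the discriminator has no gradient. For every other $\lambda$, its gradient still tests $Q-P$ against the functions $u\cdot f$, which need not be functions of the outputs.

The difficulty is that the multiplier $u$ changes during training, has mean zero under $P$, and vanishes identically when $D$ is constant. The norm constraint could also cancel the gradient. The first theorem shows that none of this stops the discriminator. Let $\beta<\infty$ be the supremum of $\|\nabla_w^2L_{D,\lambda}\|$ over all admissible $w$ and all $Q$.

\begin{theorem}[Training loss certifies accuracy]\label{thm:cert}
Let $\lambda\ne-1$ and $\eta_D\le1/\beta$, and use either kind of generator. For every $\kappa\in(0,1)$ there is $A<\infty$, independent of the initialization, such that for all $0<\eps\le\frac12$, $0<\xi\le\eps^A$ and $T\le\infty$,
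\begin{equation}\label{eq:main}
\E\,\#\big\{t<T:\ \W(Q_t)\ge\max\{\eps,\kappa H(Q_t)\}\big\}\le\Big(\frac{\log(1/\xi)}{\eps}\Big)^{A}\Big(1+\E\sum_{t<T}L_t\Big).
\end{equation}
For a generator network, the same bound holds if both gradients are computed from the unbiased U-statistic estimates of the losses on fresh minibatches of size $B\ge(\log(1/\xi)/\eps)^A$.
\end{theorem}

With $\kappa=\eps/2$, the left side counts all iterations with $\W(Q_t)\ge\eps$. So if the expected average training loss of a generator network tends to zero, the expected fraction of such iterations does too. With $\kappa$ fixed, the bound is polynomial in $1/\eps$. The dependence on the perturbation is only polylogarithmic. For the nonparametric generator, the right side can be bounded outright.

\begin{theorem}[Global convergence]\label{thm:conv}
Let $\lambda\ne-1$, $\eta_D\le1/\beta$ and $\eta_G\le\frac12$. Use the nonparametric generator, started from any $w_0$ and any $Q_0$ with $\KL(P\|Q_0)<\infty$.
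\begin{enumerate}
\item[(a)] Eq.~\eqref{eq:main} holds with $T=\infty$ and with the last factor replaced by $1+\KL(P\|Q_0)/\eta_G$.
\item[(b)] For every $\xi\in(0,1]$, $\W(Q_t)\to0$ almost surely.
\item[(c)] For $\xi=0$, $\min\{\W(Q_t),\osc D_t\}\to0$, where $\osc f=\sup_{x,y\in\X}|f(x)-f(y)|$.
\end{enumerate}
\end{theorem}

By (c), collapse of the discriminator towards a constant is the only way in which unperturbed training can fail.

\section{Stagnation with the Attractive Loss}\label{sec:att}

In this section, we show that the exclusion of $\lambda=-1$ from Theorem~\ref{thm:cert} is necessary. We model a missing fine detail by
\begin{equation}\label{eq:detail}
dQ_0=(1+\eps b)\,dP,\qquad |b|\le1,\quad \E_Pb=0 .
\end{equation}
The function $b$ is the shape of the detail and $\eps$ is its amplitude.

\begin{assumption}\label{as:detail}
The density of $P$ is bounded away from zero on $\X$. The Jacobian of $x\mapsto D_0(x)$ has rank $d$ at some point of $\X$. The detail $b$ is not $P$-almost surely equal to a function of $D_0$.
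\end{assumption}

If $d<n$, the functions of $D_0$ form a proper closed subspace of $L^2(P)$, since $D_0$ is a coordinate projection in some local chart. The last condition then excludes only exceptional details.

\begin{theorem}[The attractive loss omits details]\label{thm:att}
Let $\lambda=-1$, $\eta_D>0$ and $\eta_G\le\frac12$. Use the nonparametric generator, started from Eq.~\eqref{eq:detail} under Assumption~\ref{as:detail}. There is $c>0$ such that for all sufficiently small $\eps$, all $0\le\xi\le\eps^4$, every realization of the perturbations, and all $t\le\min\{\exp(\eps^{-c}),\xi^{-1/4}\}$,
\[
\|w_t-w_0\|\le\eps^{3/2}\qquad\text{and}\qquad\W(Q_t)\ge c\,\eps .
\]
Meanwhile, the training loss satisfies $\sum_{t\ge0}L_t\le\eps^2/\eta_G$.
\end{theorem}

The initial error is $\W(Q_0)=O(\eps)$, so a fixed fraction of it survives.

\begin{corollary}[Separation]\label{cor:sep}
In the setting of Theorem~\ref{thm:att}, let $\xi=e^{-1/\eps}$ and fix $\kappa\in(0,1)$. There are $c,A>0$ such that for all sufficiently small $\eps$:
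\begin{enumerate}
\item[(a)] With the attractive loss, $\W(Q_t)\ge c\eps$ for all $t\le\exp(\eps^{-c})$.
\item[(b)] With the repulsive loss, or any other fixed $\lambda\ne-1$, and $\eta_D\le1/\beta$, the expected total number of iterations with $\W(Q_t)\ge\kappa\eps$ is at most $\eps^{-A}$.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:disc}

This study supports the account of fine details given by \citet{wang}, and it revises the explanation. What matters in our proofs is that the discriminator loss has a term linear in $Q-P$. The sign of this term, and whether real outputs attract or repel each other, are immaterial. This agrees with their finding that moving $\lambda$ from $-1$ to $-0.5$ already improves the results considerably. The collapse allowed by Theorem~\ref{thm:conv}(c) also appears in their two-parameter simulation.

Earlier guarantees for learned kernels concern an optimized discriminator \citep{li,arbel18} or are local. The stability analysis of \citet{wang} follows \citet{nagarajan} and assumes injectivity. \citet{tong} study pairwise losses that include MMD. They prove local convergence while the discriminator detects every direction in which the generated distribution can move. Our results concern what happens when it does not. Global results for MMD descent in \citet{arbel19}, \citet{mroueh} and \citet{kang} impose conditions along the trajectory. \citet{chizat} and \citet{becker} work with fixed kernels. \citet{domingo} separate two probability metrics with different discriminator classes, whereas Corollary~\ref{cor:sep} separates two training dynamics with the same class. We know of no earlier global convergence theorem for the repulsive loss, and of no earlier separation between the two losses.

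Several tools in the proofs come from other work. Lemma~\ref{lem:kl} is the relative entropy argument for exponentiated gradient \citep{kivinen}; see \citet{zhu} for connections between kernelized flows and the inclusive KL divergence. The coupling in Lemma~\ref{lem:window} adapts the saddle-point argument of \citet{jin} to a constrained two-player game. Lemma~\ref{lem:div} makes quantitative a dimension count of the kind used by \citet{elek} for zero divisors, by means of a trace inequality of the type due to \citet{berezin}.

Finally, the results have limitations. The exponent $A$ is not explicit and depends on $\kappa$, the data, the dimension and the architecture, so the separation is in the amplitude of a fixed detail. The last hidden layer is infinitely wide. For generator networks we do not prove that the training loss becomes small; the unconditional results use the nonparametric generator. The lower bound uses exact gradients. Adam and the bounded kernel of \citet{wang} are not covered.

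\appendix

\section{Supplementary Lemmas}

This section collects the tools used for both losses. Positive constants $C,c$ and the constants in $O(\cdot)$ depend only on $P$, the architectures, $\lambda$ and the learning rates. Large constants $A$ may also depend on $\kappa$. All of them may change from line to line. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_{C^j}$ are taken over $\X$. The \emph{degree} of a polynomial is its largest degree in a single variable.

\subsection{Basic Estimates}

Factoring $dQ-dP$ as a difference of squares and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:hell}
\Big|\int f\,d\delta\Big|\le\sqrt2\,H(Q)\|f\|_{L^2(P+Q)}\le2H(Q)\|f\|_\infty .
\end{equation}
A polynomial $q$ of degree $M$ has Chebyshev coefficients at most $2^n\|q\|_\infty$ in absolute value. The absolute monomial coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Hence Assumption~\ref{as:disc}(b) gives
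\begin{equation}\label{eq:poly}
q=\ip v{h_\psi}\quad\text{with}\quad\|v\|\le C^{M+1}\|q\|_\infty .
\end{equation}
Both generators have updates of the form $\theta_{t+1}=\theta_t-\eta_G\Gamma_{\theta_t}\phi_t$, where $\phi_t=r_t\circ D_t$ and $\Gamma_\theta$ is linear. For a network, $\Gamma_\theta f=2\nabla_\theta\E f(G_\theta(z))$. For the nonparametric generator, take $\theta\in C(\X)$ with the supremum norm, $dQ_\theta\propto e^\theta dQ_0$ and $\Gamma_\theta f=2f$. In both cases, with $C$ independent of $Q_0$,
\begin{equation}\label{eq:gen}
\|\Gamma_\theta f\|\le C\|f\|_{C^2},\qquad
\|(\Gamma_\theta-\Gamma_{\theta'})f\|+\Big|\int f\,d(Q_\theta-Q_{\theta'})\Big|\le C\|f\|_{C^2}\|\theta-\theta'\| .
\end{equation}
Every $f\in\K$ extends to an entire function with $|f(z)|\le\|f\|e^{|\mathrm{Im}\,z|^2}$. So $f\circ D_w$ and $(\nabla f)\circ D_w$ are bounded by $C\|f\|$ on $\Omega$, and $\|f\circ D_w\|_{C^2}\le C\|f\|$. Consequently $r$ is Lipschitz in $\theta$, and $\|\Gamma_{\theta_t}\phi_t\|\le C\|r_t\|$.

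\begin{lemma}\label{lem:kl}
For the update \eqref{eq:G} with $\eta_G\le\frac12$ and any sequence of discriminators, $\eta_G\sum_tL_t\le\KL(P\|Q_0)$ and $H(Q_t)^2\le\KL(P\|Q_0)$ for all $t$.
\end{lemma}
\begin{proof}
We have $|\phi_t|\le\sqrt{L_t}$ and $\int\phi_t\,d(Q_t-P)=L_t$. By Hoeffding's lemma,
\[
\KL(P\|Q_{t+1})-\KL(P\|Q_t)=2\eta_G\E_P\phi_t+\log\E_{Q_t}e^{-2\eta_G\phi_t}\le-2\eta_GL_t+2\eta_G^2L_t\le-\eta_GL_t .
\]
Sum over $t$.
\end{proof}

\subsection{Division by an Analytic Function}

After shrinking $\Omega$, assume that $\Omega=E_a^n$, where $E_a=\{\cos z:|\mathrm{Im}\,z|<a\}$. Put $\Omega'=E_{a/2}^n$. Let $\nu$ be the image of the uniform distribution on the torus $(\R/2\pi\mathbb Z)^n$ under the coordinatewise cosine. By Assumption~\ref{as:data}, $P\le C\nu$. Let $\mathcal F$ be the class of holomorphic functions on $\Omega$ that are bounded by $1$ and real on $\X$. The following facts are classical.

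\begin{lemma}\label{lem:an}
Let $f\in\mathcal F$, $N\ge2$ and $0<s<1$.
\begin{enumerate}
\item[(a)] There is a real polynomial $f_N$ of degree at most $N$ with $\|f-f_N\|_{C^1}\le Ce^{-cN}$.
\item[(b)] $\nu(|f|\le s)\log(1/s)\le C\log(1/\sup_{\Omega'}|f|)$.
\item[(c)] $\|\nabla f\|_\infty\le CN^2(\|f\|_\infty+e^{-N})$. Hence, if $\|f\|_\infty\ge e^{-N}$, then $|f|\ge\|f\|_\infty/2$ on some subcube of $\X$ of side $cN^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), truncate the Chebyshev series, whose coefficients decay exponentially. For (c), apply Markov's polynomial inequality to $f_{CN}$.

For (b), first let $n=1$. The function $\log|f(\cos z)|$ is nonpositive, periodic and subharmonic. In the strip $0<\mathrm{Im}\,z<a$, the harmonic measure seen from $x+ia/2$ has density bounded below on $[x-\pi,x+\pi]$. Thus $\log|f|\le c\int\log|f|\,d\nu$ on $\partial E_{a/2}$, and inside by the maximum principle. This does not use that $f$ is real, so we may apply it to each variable in turn. We obtain $\int\log(1/|f|)\,d\nu\le C\log(1/\sup_{\Omega'}|f|)$ for every $n$, which implies (b).
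\end{proof}

The next lemma will remove the multiplier in Eq.~\eqref{eq:dV}. The degree must be logarithmic because the cost in Eq.~\eqref{eq:poly} is exponential in the degree.

\begin{lemma}\label{lem:div}
For every $\kappa\in(0,1)$ there is $A$ with the following property. If $f\in\mathcal F$ and $\|f\|_\infty\ge\rho$, where $0<\rho\le\frac12$, then some real polynomial $p$ satisfies
\[
\deg p\le A\log(1/\rho),\qquad\|p\|_\infty\le\rho^{-A},\qquad\|1-fp\|_{L^2(\nu)}\le3\kappa .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:an}(b), choose $s=\rho^A$ with $\nu(|f|\le2s)\le\kappa^2$. Put $\sigma=\kappa s$ and choose an integer $N\le A\log(1/\rho)$ with $\|f-f_N\|_\infty\le\sigma$. Let $\varphi(x)=\sigma^2/(x+\sigma^2)$, which is convex on $[0,\infty)$. Since $|f_N|\ge s$ wherever $|f|>2s$, we have $\int\varphi(f_N^2)\,d\nu\le2\kappa^2$.

Lift all functions to the torus. Let $\mathcal T_M$ be the space of trigonometric polynomials with frequencies in $[-M,M]^n$, with the $L^2$ norm, and let $d_M=(2M+1)^n$ be its dimension. Take $M=\lceil nN/\kappa^2\rceil$, so that $d_{M+N}-d_M\le\kappa^2d_{M+N}$. Let $F:\mathcal T_M\to\mathcal T_{M+N}$ be multiplication by $f_N$.

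An orthonormal eigenbasis $(g_j)$ of $F^*F$ has eigenvalues $\int f_N^2|g_j|^2$. Like every orthonormal basis of $\mathcal T_M$, it satisfies $\sum_j|g_j|^2\equiv d_M$. Jensen's inequality gives
\[
\tr\varphi(F^*F)\le\sum_j\int\varphi(f_N^2)|g_j|^2\le2\kappa^2d_M .
\]
Therefore $\tr\varphi(FF^*)=d_{M+N}-d_M+\tr\varphi(F^*F)\le3\kappa^2d_{M+N}$. Computing this trace in the basis of characters, we find a character $\chi\in\mathcal T_{M+N}$ with
\[
\min_{q\in\mathcal T_M}\big\{\|\chi-f_Nq\|_2^2+\sigma^2\|q\|_2^2\big\}=\ip\chi{\varphi(FF^*)\chi}\le3\kappa^2 .
\]
The minimizer satisfies $\|q\|_2\le\sqrt3/s$ and $\|1-f\bar\chi q\|_2\le\|\chi-f_Nq\|_2+\sigma\|q\|_2\le\sqrt6\,\kappa$.

Let $p$ be the real part of $\bar\chi q$, averaged over all sign changes of the torus coordinates. Since $f$ is real and invariant under these changes, $\|p\|_2\le\sqrt3/s$ and $\|1-fp\|_2\le\sqrt6\,\kappa$. Moreover, $p$ is the lift of an algebraic polynomial of degree at most $2M+N$, and $\|p\|_\infty\le d_{2M+N}^{1/2}\|p\|_2\le\rho^{-A}$.
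\end{proof}

\section{Analysis of the Repulsive Loss}

This section proves Theorems~\ref{thm:cert} and~\ref{thm:conv}. Throughout, $\mu\ne0$ and $\eta_D\le1/\beta$. We call $Q$ \emph{inaccurate} if $\W(Q)\ge\max\{\eps,\kappa H(Q)\}$. Section~\ref{sec:B1} shows that an inaccurate generator can keep its loss small only if the discriminator is nearly constant. Section~\ref{sec:B2} shows that such a state is unstable.

\subsection{Small Loss Forces Accuracy or Collapse}\label{sec:B1}

\begin{lemma}\label{lem:step}
Let $w_{t+1}=\Pi(w_t+\eta_D\nabla_wV(w_t,\theta_t)+z)$ and $\ell\le1$. If $\|r_t\|$, $\|r_{t+1}\|$, $\|z\|$ and $\|\theta_{t+1}-\theta_t\|$ are all $O(\ell)$, then
\[
\|w_{t+1}-w_t\|+\|\nabla_UV(w_t,\theta_t)\|\le C\sqrt\ell .
\]
\end{lemma}
\begin{proof}
Put $s=\|w_{t+1}-w_t\|\le C$. Projection onto a convex set gives $\ip{\eta_D\nabla_wV+z}{w_{t+1}-w_t}\ge s^2$. Since $\eta_D\le1/\beta$,
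\[
V(w_{t+1},\theta_t)-V(w_t,\theta_t)\ge s^2/(2\eta_D)-C\ell .
\]
Both values of $V$ are $O(\ell)$, because $|V|\le C\|r\|$ and $r$ is Lipschitz in $\theta$. Hence $s\le C\sqrt\ell$.

We now show that the projection cannot hide a large gradient. The Gaussian kernel satisfies
\[
a\cdot\nabla_ak(a,y)=-(\Delta_y+d+y\cdot\nabla_y)k(a,y).
\]
Derivatives of $k(\cdot,y)$ in $y$ belong to $\K$, and $D$ is bounded. So $F(a)=a\cdot\nabla m(a)$ belongs to $\K$ with $\|F\|\le C$, and $\int u\cdot D\,d\delta=\ip Fr$. By Eq.~\eqref{eq:dV},
\[
|\ip U{\nabla_UV}|=|V'[D]|\le C\|r\| .
\]
Let $Z$ be the $U$-block of $\eta_D\nabla_wV+z$. As $\|Z\|\le C$, we have $U_{t+1}=\alpha(U_t+Z)$ with $c\le\alpha\le1$. Taking the inner product of $U_{t+1}-U_t$ with $Z$ gives
\[
c\|Z\|^2\le s\|Z\|+|\ip{U_t}Z|\le s\|Z\|+C\ell .
\]
Thus $\|Z\|\le C\sqrt\ell$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:collapse}
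Let $g=\|\nabla_UV\|+\|r\|$. If $Q$ is inaccurate, then $\sup_{\Omega'}|D-\E_PD|\le A(g/\eps)^{1/A}$.
\end{lemma}
\begin{proof}
Let $f$ be the component of $u$ with the largest supremum on $\X$, divided by a fixed constant so that $|f|\le\frac12$ on $\Omega$. Put $\rho=\|f\|_\infty$. We first show that $\rho\le(2g/\eps)^{1/A}$, and may assume $\rho>0$.

Call a polynomial \emph{moderate} if its degree is at most $A\log(1/\rho)$ and its supremum is at most $\rho^{-A}$. Sums and products of boundedly many moderate polynomials are moderate, with a larger $A$. Varying one row of $U$ and using Eqs.~\eqref{eq:dV} and~\eqref{eq:poly}, we get
\begin{equation}\label{eq:ideal}
\Big|\int fq\,d\delta\Big|\le\rho^{-A}g\qquad\text{for every moderate }q,
\end{equation}
again with a larger $A$. Here we used $\mu\ne0$.

Let $\kappa'=c\kappa$ with $c$ small, and take $p$ from Lemma~\ref{lem:div} applied with $\kappa'$. By Lemma~\ref{lem:an}(a), some moderate polynomial $q=f_Np^2$ satisfies $\|q-fp^2\|_\infty\le\kappa'^2$. Then $(1-fp)^2=1-f(2p-q)+O(\kappa'^2)$ uniformly on $\X$. Since $P+Q=2P+\delta$ and $\delta$ has total mass zero, Eq.~\eqref{eq:ideal} gives
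\[
\|1-fp\|^2_{L^2(P+Q)}\le C\kappa'^2+\rho^{-A}g .
\]
No regularity of $Q$ is needed for this bound.

Write $\W=\W(Q)$ and $H=H(Q)$. By Kantorovich duality, uniform polynomial approximation of 1-Lipschitz functions, and Eq.~\eqref{eq:hell}, there is a polynomial $\pi$ with $\deg\pi\le A$, $\|\pi\|_\infty\le C$ and $\W\le\int\pi\,d\delta+\kappa'H$. Split $\pi=\pi(1-fp)+f\pi p$. Applying Eq.~\eqref{eq:hell} to the first term and Eq.~\eqref{eq:ideal} to the second yields
\[
\W\le C\kappa'H+CH(\rho^{-A}g)^{1/2}+\rho^{-A}g .
\]
Using $\sqrt x\le\kappa'+x/\kappa'$ and $H\le\sqrt2$, and taking $c$ small enough, we obtain $\W\le\kappa H/2+\rho^{-A}g$. As $Q$ is inaccurate, this gives $\eps/2\le\W/2\le\rho^{-A}g$, as required.

Finally, for independent $x,x'\sim P$, symmetrization gives
\[
\E_P[u\cdot D]=-\tfrac12\E\big[|D(x)-D(x')|^2k_D(x,x')\big].
\]
Since $D$ is bounded, $k_D\ge c$, and so $\E_P|D-\E_PD|^2\le C\rho$. Therefore $|D-\E_PD|\le C\sqrt\rho$ on a set of $P$-measure at least $\frac12$, and hence of $\nu$-measure at least $c$. Lemma~\ref{lem:an}(b), applied to each component, gives $\sup_{\Omega'}|D-\E_PD|\le C\rho^c$.
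\end{proof}

\subsection{Collapse Is Unstable}\label{sec:B2}

At a constant discriminator $D\equiv a$, the expansion $k_{a+sf}(x,y)=1-\frac{s^2}2|f(x)-f(y)|^2+O(s^4)$ and Eq.~\eqref{eq:V} show that $V'=0$ and that the second derivative is
\[
\mathcal S(f)=-\mu\int|f-\E_Pf|^2\,d\delta+2\Big|\int f\,d\delta\Big|^2 .
\]
Given $(w,Q)$, let $J=\partial_wD_w$, and define a self-adjoint operator $S$ by $\ip v{Sv}=\mathcal S(Jv)$. It is compact, because $J$ is compact into $C(\X,\R^d)$ by the Arzel\`a--Ascoli theorem. The derivatives of $V$ with respect to $D\in C(\X,\R^d)$ are bounded uniformly in $Q$. Comparing $D_w$ with a constant and using the chain rule, we get
\begin{equation}\label{eq:hess}
\|\nabla_wV\|+\|\nabla_w^2V-S\|\le C\osc D_w .
\end{equation}

\begin{lemma}\label{lem:curv}
If $Q$ is inaccurate, the largest eigenvalue $\gamma$ of $S$ is at least $\eps/A$. A corresponding unit eigenvector $e$ satisfies $|\ip e{(U,0)}|\le A\osc D_w$, and $|e_i|\ge1/A$ for some $i\le A$.
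\end{lemma}
\begin{proof}
Choose a 1-Lipschitz $F$ with $1\le F\le1+2\sqrt n$ and $-\mu\int F\,d\delta=|\mu|\W(Q)$. Let $\kappa'=c\kappa$. The possible $F$ lie in a fixed compact subset of $C(\X)$. By the Riemann--Lebesgue lemma, there is thus a frequency $\omega$, depending only on $P$ and $\kappa'$, for which $\sqrt F\cos(\omega x_1)$ and $\sqrt F\sin(\omega x_1)$ have $P$-means at most $\kappa'$ in absolute value. Approximate these two functions uniformly within $\kappa'$ by polynomials $p_1,p_2$ of degree at most $A$. Then $\sum_j(p_j-\E_Pp_j)^2=F+O(\kappa')$.

By Eq.~\eqref{eq:poly}, there are $v_1,v_2$ with $\|v_j\|\le A$ and $Jv_j=(p_j,0,\dots,0)$. Eq.~\eqref{eq:hell} gives
\[
\sum_j\ip{v_j}{Sv_j}\ge|\mu|\big(\W(Q)-C\kappa'H(Q)\big)\ge|\mu|\W(Q)/2 .
\]
Hence $\gamma\ge\W(Q)/A$, and so $\gamma\ge\max\{\eps,H(Q)\}/A$ with a larger $A$. For any $v$, Eq.~\eqref{eq:hell} now yields
\[
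|\ip ev|=|\ip{Se}v|/\gamma\le CH(Q)\osc(Jv)/\gamma\le A\osc(Jv).
\]
For $v=(U,0)$ we have $Jv=D_w$, which proves the second claim. By Assumption~\ref{as:disc}(c), the same inequality shows that the coordinates of $e$ beyond some index $A$ form a vector of norm at most $\frac12$. The last claim follows.
\end{proof}

\begin{lemma}\label{lem:window}
There are $A_1,A_2,A_3$ with the following property. Let $\eps\le\frac12$, $0<\xi\le\eps^{A_3}$, $\tau=\lceil A_1\log(1/\xi)/\eps\rceil$ and $\ell=\tau^{-A_2}$. If $Q_0$ is inaccurate, then
\[
\Pr\big(\|r_t\|\le\ell\text{ for all }0\le t\le\tau\big)\le\tfrac12 .
\]
For a generator network this also holds with minibatches of size $B\ge C\tau/\ell^2$.
\end{lemma}
\begin{proof}
First use exact gradients. Call a run \emph{quiet} if it belongs to the event in the lemma, and assume that a quiet run exists. Put $\rho=\tau^{-2}$. Given $A_1$ and $A_2$, a large $A_3$ ensures $\xi\le\ell$. Lemma~\ref{lem:step} then applies at each step of a quiet run, and Lemma~\ref{lem:collapse} applies at time $0$ with $g\le C\sqrt\ell$. Since $\tau\ge1/\eps\ge2$, we can choose $A_2\ge2$ so that every quiet run satisfies
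\begin{equation}\label{eq:local}
\sup_{\Omega'}|D_0-\E_PD_0|\le\rho,\qquad\|w_t-w_0\|\le\rho,\qquad\|\theta_t-\theta_0\|\le\rho\qquad(t\le\tau).
\end{equation}
The constants below do not depend on $A_1$, which we take large at the end.

\emph{Linearization.} Let $S,\gamma,e,i$ be as in Lemma~\ref{lem:curv} at time $0$. Consider admissible $w$ and $\theta$ within distance $\rho$ of $w_0$ and $\theta_0$. Then $|D_w(x)-D_w(y)|\le C\rho$ on $\Omega'\times\Omega'$, so $k_D-1$ and $\nabla_wk_D$ are $O(\rho)$ there. By Cauchy's estimates, their derivatives in $(x,y)$ up to order four are $O(\rho)$ on $\X\times\X$. Note that $\phi(x)=\int(k_D(x,y)-1)\,d\delta(y)$. By Eq.~\eqref{eq:gen}, the generator increment is therefore $C\rho$-Lipschitz in $(w,\theta)$, and $\nabla_wV$ is $C\rho$-Lipschitz in $\theta$. Also, $\nabla_w^2V$ is Lipschitz in $(w,\theta)$, so it equals $S+O(\rho)$ by Eq.~\eqref{eq:hess}.

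\emph{Coupling.} Take two quiet runs whose random inputs differ only in $\zeta_{0,i}$, and write $\Delta$ for differences between them. For $t\ge1$, let $v_t$ be the point before projection, so that $w_t=\Pi v_t$. Put
\[
y_t=\|\Delta v_t\|+\|\Delta\theta_t\|,\qquad a_t=|\ip e{\Delta v_t}| .
\]
Then $y_1=\xi|\Delta\zeta_{0,i}|$ and $a_1\ge y_1/A$. Since $\|\Delta w_t\|\le\|\Delta v_t\|$, the linearization gives
\begin{equation}\label{eq:lin}
\Delta v_{t+1}=(I+\eta_DS)\Delta w_t+O(\rho y_t),\qquad\Delta\theta_{t+1}=\Delta\theta_t+O(\rho y_t).
\end{equation}
To control the projection, write $v_t-w_t=\alpha_t(U_t,0)$, where $\alpha_t=(\|v_t^U\|/R-1)_+$ and $v_t^U$ is the $U$-block of $v_t$. By Eq.~\eqref{eq:hess}, $\|v_t-w_{t-1}\|\le C\rho$, so $\alpha_t\le C\rho$. Moreover, $|\Delta\alpha_t|\le y_t/R$, and $|\ip e{(U_t,0)}|\le A\rho$ by Lemma~\ref{lem:curv} and Eq.~\eqref{eq:local}. Hence
\[
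|\ip e{\Delta v_t-\Delta w_t}|\le A\rho y_t .
\]
Since $\eta_D\|S\|\le1+C\rho\le2$, the norm of $I+\eta_DS$ is $\Lambda=1+\eta_D\gamma$. Eq.~\eqref{eq:lin} thus implies
\[
y_{t+1}\le\Lambda(1+A\rho)y_t,\qquad a_{t+1}\ge\Lambda(a_t-A\rho y_t).
\]
By induction,
\[
a_\tau\ge\Lambda^{\tau-1}\big[a_1-\big((1+A\rho)^{\tau-1}-1\big)y_1\big]\ge\Lambda^{\tau-1}y_1/(2A),
\]
where the last step holds for large $A_1$ because $\tau\rho=1/\tau$. But $a_\tau\le C\rho$, so $y_1\le A\exp(-\eps\tau/A)$.

Consequently, once all other inputs are fixed, the values of $\xi\zeta_{0,i}$ that give a quiet run lie in an interval of length $A\exp(-\eps\tau/A)$. This variable is uniform on an interval of length at least $\xi/A$. The probability of a quiet run is therefore at most $A\xi^{-1}\exp(-\eps\tau/A)$, which is at most $\frac14$ for large $A_1$.

\emph{Minibatches.} Add two requirements to the definition of a quiet run, for each $t<\tau$. Both minibatch gradients at $(w_t,\theta_t)$ must be within $\ell$ of the exact ones. The $w$-Hessian of the $t$th minibatch estimate of $V$, evaluated at $(w_0,\theta_0)$, must be within $\ell$ of the exact one. These quantities are U-statistics with kernels bounded in a Hilbert norm. For the Hessian this is the Hilbert--Schmidt norm, since $\nabla_w^2k_D(x,y)$ has bounded rank and norm. Their mean square errors, given the past, are at most $C/B$. So the added requirements fail with probability at most $C\tau/(B\ell^2)\le\frac14$.

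Lemma~\ref{lem:step} still applies to a quiet run, so Eq.~\eqref{eq:local} holds. Each minibatch loss is a combination, with bounded total absolute weight, of values of $k_D-1$ at data points and at points $G_\theta(z)$. The Lipschitz estimates of the linearization therefore hold for it too. Coupled runs share their minibatches, so Eq.~\eqref{eq:lin} and the rest of the argument are unchanged.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:cert} and~\ref{thm:conv}}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Apply Lemma~\ref{lem:window} at time $t$, conditionally on the past. Since $L_s=\|r_s\|^2$,
\[
\E\sum_{s=t}^{t+\tau}L_s\ge\tfrac12\ell^2\Pr(Q_t\text{ is inaccurate}).
\]
Summing over $t<T-\tau$ bounds the left side of Eq.~\eqref{eq:main} by $\tau+2(\tau+1)\ell^{-2}\E\sum_{t<T}L_t$. Both $\tau$ and $1/\ell$ are at most $(\log(1/\xi)/\eps)^A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
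Part (a) follows from Theorem~\ref{thm:cert} and Lemma~\ref{lem:kl}. For the other parts, fix $\eps\le\frac12$ and take $\kappa=\eps/2$. Then $Q$ is inaccurate exactly when $\W(Q)\ge\eps$.

For (b), put $\xi'=\min\{\xi,\eps^{A_3}\}$ and define $\tau$ and $\ell$ using $\xi'$. Choose $I$ with $2^{-I}\le\xi'$ and at least as large as the index bound in Lemma~\ref{lem:curv}. Consider the event that $|\xi\zeta_{s,i}|\le2^{-i}\xi'$ for all $i\le I$ throughout a window of $\tau$ steps. Its probability $p_0>0$ does not depend on the past. Given this event, the perturbations have norm at most $\xi'$ and independent coordinates, and the coordinates $i\le I$ are uniform on $[-2^{-i}\xi',2^{-i}\xi']$. The proof of Lemma~\ref{lem:window} uses nothing else about them. The preceding proof therefore applies with $p_0/2$ in place of $\frac12$. By Lemma~\ref{lem:kl}, the expected number of $t$ with $\W(Q_t)\ge\eps$ is finite. Let $\eps\to0$ along a sequence.

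For (c), Lemma~\ref{lem:kl} gives $\|r_t\|\to0$, and Lemma~\ref{lem:step} gives $\|\nabla_UV(w_t,\theta_t)\|\to0$. By Lemma~\ref{lem:collapse}, $\osc D_t\to0$ along any subsequence on which $\W(Q_t)\ge\eps$.
\end{proof}

\section{Analysis of the Attractive Loss}

This section proves Theorem~\ref{thm:att} and Corollary~\ref{cor:sep} under Assumption~\ref{as:detail}. Constants may now also depend on $w_0$ and $b$. We will show that each discriminator step is smaller than the generator step by a factor close to $\eps$, and that the length of the generator's path grows only logarithmically in time.

\subsection{Comparison of the Two Gradients}

\begin{lemma}\label{lem:markov}
There is $C_1$ with the following property. Let $N\ge2$, $K=N^{C_1}$, and let $f\in\K$ with $\|f\|\le2$. Let $D$ be holomorphic on $\Omega$ and real on $\X$, with $\sup_\Omega|D-D_0|\le1/K$. Put $\sigma=\Var_P(f\circ D)^{1/2}+e^{-N}$. Then
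\[
\osc(f\circ D)+\|(\nabla f)\circ D\|_\infty\le K\sigma,\qquad\|f\circ D-f\circ D_0\|_\infty\le K\sigma\|D-D_0\|_\infty .
\]
\end{lemma}
\begin{proof}
Put $\omega(D)=\osc(f\circ D)+e^{-N}$. Apply Lemma~\ref{lem:an}(c) to a fixed multiple of $f\circ D-\E_P[f\circ D]$. Since the density of $P$ is bounded below, we get
\begin{equation}\label{eq:nik}
\omega(D)\le CN^n\sigma,\qquad\|\nabla(f\circ D)\|_\infty\le CN^2\omega(D).
\end{equation}
Some $d\times d$ minor $M_{D_0}$ of the Jacobian of $D_0$ is not identically zero. By analyticity and compactness, there is $j$ with $\max_{|\alpha|\le j}|\partial^\alpha M_{D_0}|\ge c$ everywhere on $\X$. If $C_1$ is large, Cauchy's estimates give the same for $M_D$. By Taylor's formula and the equivalence of norms on polynomials of total degree $j$, the supremum of $|M_D|$ on a subcube of side $s\le1$ is at least $cs^j-Cs^{j+1}$. Passing to a smaller subcube if necessary, it is at least $cs^j$.

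Now apply Lemma~\ref{lem:an}(c) to a fixed multiple of $g=(\partial_if)\circ D$. Either $\|g\|_\infty\le Ce^{-N}$, or there is a point where both $|g|\ge\|g\|_\infty/2$ and $|M_D|\ge cN^{-2j}$. The chain rule and Cramer's rule give $|M_D|\,|g|\le C|\nabla(f\circ D)|$ pointwise. In both cases,
\begin{equation}\label{eq:grad}
\|(\nabla f)\circ D\|_\infty\le CN^{2j+2}\omega(D).
\end{equation}
With Eq.~\eqref{eq:nik}, this proves the first claim.

Eq.~\eqref{eq:grad} also holds for $D^s=D+s(D_0-D)$, $0\le s\le1$. The function $s\mapsto\omega(D^s)$ is Lipschitz, and for large $C_1$ its derivative is at most $CN^{2j+2}K^{-1}\omega(D^s)\le\omega(D^s)$. So $\omega(D^s)\le3\omega(D)$. Integrating $\partial_s(f\circ D^s)$ proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:att} and Corollary~\ref{cor:sep}}

\begin{proof}[Proof of Theorem~\ref{thm:att}]
For $\eps\le\frac12$ we have $\KL(P\|Q_0)=-\E_P\log(1+\eps b)\le\eps^2$. Lemma~\ref{lem:kl} gives
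\begin{equation}\label{eq:budget}
H(Q_t)\le\eps\quad\text{for all }t,\qquad\sum_tL_t\le\eps^2/\eta_G .
\end{equation}
Put $N=\min\{\eps^{-c_0},\frac12\log(1/\xi)\}$ with $c_0=1/(5C_1+5)$, and $K=N^{C_1}$. For small $\eps$,
\[
e^{-N}\le\eps^2,\qquad\xi\le\eps e^{-N},\qquad KN\le\eps^{-1/5}.
\]

\emph{Part 1: the discriminator freezes.} We prove by induction that for $t\le e^{N/2}$,
\begin{equation}\label{eq:boot}
\|w_t-w_0\|\le\eps^{3/2},\qquad\|\log(dQ_t/dQ_0)\|_\infty\le\eps^{3/4}.
\end{equation}
Suppose that this holds for all $t\le T$, where $T\le e^{N/2}$. For such $t$, Lemma~\ref{lem:markov} applies to $r_t$ and $D_t$. Write $\sigma_t=\Var_P(\phi_t)^{1/2}+e^{-N}$, $s_t=\|w_{t+1}-w_t\|$ and $\delta_t=Q_t-P$. Since $\mu=0$, we have $V'[f]=2\int((\nabla r_t)\circ D_t)\cdot f\,d\delta_t$. Eqs.~\eqref{eq:hell} and~\eqref{eq:budget} give
\begin{equation}\label{eq:slow}
s_t\le C\eps K\sigma_t+\xi\le C\eps K\sigma_t .
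\end{equation}
Split the change of $r$ into the contributions of the two players. That is, $r_{t+1}-r_t=X+Y$ with
\[
X=\int k(D_t(x),\cdot)\,d(Q_{t+1}-Q_t),\qquad Y=\int\big[k(D_{t+1}(x),\cdot)-k(D_t(x),\cdot)\big]\,d\delta_{t+1}.
\]
By Eq.~\eqref{eq:hell}, $\|Y\|\le C\eps s_t$. The second derivatives of $r_t$ are bounded on $\R^d$, so Taylor's formula gives
\[
|\ip{r_t}Y|\le2\eps\|r_t\circ D_{t+1}-r_t\circ D_t\|_\infty\le C\eps(K\sigma_ts_t+s_t^2)\le C\eps^2K^2\sigma_t^2 .
\]
To treat $X$, interpolate by $dQ^s\propto e^{-s\phi_t}dQ_t$ for $0\le s\le2\eta_G$, and put $I=\int_0^{2\eta_G}\Var_{Q^s}(\phi_t)\,ds$. Since $\frac d{ds}\E_{Q^s}f=-\mathrm{Cov}_{Q^s}(f,\phi_t)$, we have $\ip{r_t}X=-I$. Functions in the unit ball of $\K$ are bounded by $1$, so Cauchy--Schwarz gives $\|X\|^2\le2\eta_GI\le I$. By Eq.~\eqref{eq:boot}, $Q^s\ge cP$, and thus $I\ge c\Var_P(\phi_t)$. Using $\|X+Y\|^2\le\frac32\|X\|^2+3\|Y\|^2$ and $\eps K\le\eps^{4/5}$, we obtain
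\begin{equation}\label{eq:descent}
L_{t+1}-L_t\le-I/2+C\eps^2K^2\sigma_t^2\le-c\sigma_t^2+Ce^{-2N}\qquad(t\le T).
\end{equation}
Let $1\le j\le T$. By Eq.~\eqref{eq:budget}, some $t'<j$ has $L_{t'}\le C\eps^2/j$. Summing Eq.~\eqref{eq:descent} from $t'$ gives
\[
\sum_{t=j}^{\min\{2j-1,T\}}\sigma_t^2\le C(\eps^2/j+je^{-2N})\le C\eps^2/j .
\]
By Cauchy--Schwarz, the sum of $\sigma_t$ over this block is at most $C\eps$. There are $O(N)$ dyadic blocks and $\sigma_0\le C\eps$, so
\begin{equation}\label{eq:length}
\sum_{t\le T}\sigma_t\le C\eps N .
\end{equation}
Eq.~\eqref{eq:slow} now gives $\|w_{T+1}-w_0\|\le C\eps^2KN\le\eps^{3/2}$. Also,
\[
\osc\log(dQ_{T+1}/dQ_0)\le\sum_{t\le T}\osc\phi_t\le C\eps KN\le\eps^{3/4}.
\]
The logarithm of a ratio of probability densities is bounded in absolute value by its oscillation. This closes the induction.

\emph{Part 2: the detail survives.} Let $t\le e^{N/2}$. By Lemma~\ref{lem:markov} and Eqs.~\eqref{eq:boot} and~\eqref{eq:length},
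\[
\sum_{s<t}\|\phi_s-r_s\circ D_0\|_\infty\le C\eps^{5/2}KN\le\eps^2 .
\]
Hence $\log(dQ_t/dQ_0)=F_t\circ D_0+O(\eps^2)$ for some function $F_t$, and $F_t\circ D_0=O(\eps^{3/4})$ by Eq.~\eqref{eq:boot}. Exponentiating, we get, uniformly on $\X$,
\[
dQ_t/dP=1+\eps b+F_t\circ D_0+O(\eps^{3/2}).
\]
Let $b_\perp=b-\E_P[b\mid D_0]$ and $v=\E_Pb_\perp^2$. By Assumption~\ref{as:detail}, $v>0$. Since $b_\perp$ is orthogonal to all functions of $D_0$, we have $\int b_\perp\,d\delta_t=\eps v+O(\eps^{3/2})$.

Fix a Lipschitz function $g$, independent of $\eps$, with $\|g-b_\perp\|_{L^2(P)}\le v/10$. As $Q_t\le2P$, Eqs.~\eqref{eq:hell} and~\eqref{eq:budget} give $|\int(g-b_\perp)\,d\delta_t|\le\eps v/4$. Thus $\int g\,d\delta_t\ge\eps v/2$ for small $\eps$, and $\W(Q_t)\ge c\eps$. Finally, $e^{N/2}=\min\{\exp(\eps^{-c_0}/2),\xi^{-1/4}\}$, which covers the stated range of $t$ when $c<c_0$ and $\eps$ is small.
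\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Part (a) is Theorem~\ref{thm:att} with $\xi=e^{-1/\eps}$. For (b), Eq.~\eqref{eq:budget} holds for every $\lambda$. So $\W(Q_t)\ge\kappa\eps$ implies $\W(Q_t)\ge\max\{\kappa\eps,\kappa H(Q_t)\}$. For small $\eps$ we have $\xi\le(\kappa\eps)^A$. Theorem~\ref{thm:conv}(a), with $\kappa\eps$ in place of $\eps$, bounds the expected number of these iterations by $(\kappa\eps^2)^{-A}(1+\eps^2/\eta_G)$, which is polynomial in $1/\eps$.
\end{proof}

\end{document}
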